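\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{assumption*}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Minimax Nonignorable Matrix Completion with Row- and Column-Specific Selection Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For matrix completion in a semiparametric exponential family with nonignorable missingness, A, Zhang, Zeng and Zhang (2025) bound the squared Frobenius error by $O(dn\pi_U^3\pi_L^{-4}\log^4 n)$. Here $d$ is the rank, $n$ is the sum of the dimensions, and $\pi_L,\pi_U$ are the extreme observation probabilities. All entries share one selection function. We show that the minimax rate in their model is $dn/\pi_L$, capped at the trivial bound, and we attain it in polynomial time for bounded rank. The rate is unchanged when every row has its own arbitrary selection function and base measure. We then let these functions vary over both rows and columns, so that no pairwise comparison removes them. For bounded rank and polynomially many observations per row and column, a convex loss built from alternating cycles still attains $dn/\pi_L$, provided the H\"older exponents of the row and column functions sum to more than $1/2$. In this regime consistent estimation is possible exactly when that sum is positive.
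\end{abstract}

\noindent{\it Keywords:} missing not at random, matrix U-statistic, alternating cycles, balancing weights, minimax rate

\section{Introduction}

In noisy matrix completion, a low-rank parameter matrix is estimated from a subset of noisy entries. When missingness does not depend on the values, nuclear norm regularization is minimax optimal up to a logarithm \cite{KLT,NW,K14}, and the logarithm has been removed in several sampling models \cite{K15,LW}. Rating data are seldom of this kind, because the decision to report a rating depends on the rating. This dependence also varies. One user reports only favorites and another only disappointments, and a poor opinion is more likely to be voiced about some items than about others.

Li et al.\ \cite{Li} treated value-dependent missingness with the pairwise pseudo-likelihood of Liang and Qin \cite{LQ}. A et al.\ \cite{A} reduced the cost by pairing only entries in a common row or column. Their mechanism is $\PP(W_{ij}=1\mid X_{ij})=a_{ij}\pi(X_{ij})$. For an $n_1\times n_2$ matrix of rank $d$ and $n=n_1+n_2$, their main result \cite[Theorem 3.2]{A} gives a squared Frobenius error of order
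\begin{equation}\label{eq:old}
\frac{dn}{\pi_L}\Big(\frac{\pi_U}{\pi_L}\Big)^{3}\log^4 n ,
\end{equation}
where $\pi_L$ and $\pi_U$ are the smallest and largest observation probabilities. They remove the logarithms when $\pi_L$ is bounded below by a constant, and they list a less structured mechanism as an open direction. Chen et al.\ \cite{CNXZ} study a different model, in which the pattern shares latent factors with the signal but is independent of the noise. Their bound carries a factor $\pi_U/\pi_L$. For ignorable missingness, Wang et al.\ \cite{WWMC} avoid $\pi_U$ by using balancing weights, but their fast rate for low-rank matrices assumes $\pi_U\asymp\pi_L$.

This paper strengthens the conclusion of \cite[Theorem 3.2]{A} and weakens its model.
(i)~We replace \eqref{eq:old} by $dn/\pi_L$, with no tail condition and no sample size condition, and we allow arbitrary row-specific nuisance functions (Theorem~\ref{th:pair}).
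(ii)~We obtain the same rate, for bounded rank, when every row and every column has its own unknown function, under a weak smoothness condition (Theorem~\ref{th:cycle}). To our knowledge this is the first rate guarantee for such a mechanism.
(iii)~We prove matching lower bounds and show that some smoothness is necessary in (ii) (Theorem~\ref{th:minimax}). We also show that the estimator of \cite{A} cannot attain the rate in (i) with any tuning (Proposition~\ref{pr:fail}).

Several ingredients are borrowed. Spectral reweighting of the observed entries is due to Cheng and Ge \cite{CG} and Wang et al.\ \cite{WWMC}, and the latter combine it with a max-norm constraint as we do. Removing two-way logistic effects by alternating $4$-cycles is the tetrad method of network econometrics \cite{Ch,Gr,Jo}, which Szini \cite{Sz} applies to distribution regression. We use longer cycles, organized by a random coloring in the spirit of \cite{AYZ}. The role of the sum of two smoothness exponents, and the mixture in our lower bound, are modeled on \cite{RR,RTLV}.

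Section~\ref{sec:model} describes the models and estimators, and Section~\ref{sec:theory} states the guarantees. Section~\ref{sec:ex} compares the estimators on an example, and Section~\ref{sec:con} concludes. All proofs are in the Supplement Material at the end.

\textbf{Notation.} We assume $n_1,n_2\ge2$. The spectral, nuclear, Frobenius and entrywise maximum norms are $\|A\|$, $\|A\|_\star$, $\|A\|_F$ and $\|A\|_\infty$. The max-norm $\|A\|_{\max}$ is the minimum of $\max_i\|U_i\|\max_j\|V_j\|$ over representations $A_{ij}=\langle U_i,V_j\rangle$. We write $J$ for the matrix of ones, $\circ$ for the entrywise product, $\sigma_k(A)$ for the $k$-th singular value, and $\|A\|_w^2=\sum w_{ij}A_{ij}^2$. Inequalities between arrays are entrywise. Positive constants $c,C$ may change at each occurrence and are universal unless stated otherwise.

\section{Row- and Column-Specific Missing Mechanism and Matrix Estimation}\label{sec:model}

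\subsection{The Observation Model}

The entry $X_{ij}$ is observed when $W_{ij}=1$. With respect to a $\sigma$-finite measure $\nu$, its density is proportional to $\exp\{xm_{\star,ij}+f_i(x)+g_j(x)\}$, and
\[
\PP(W_{ij}=1\mid X_{ij}=x)=a_{ij}\,\pi_i(x)\,\rho_j(x).
\]
The target is $M_\star=(m_{\star,ij})$. The numbers $a_{ij}$ and the functions $f_i,g_j,\pi_i,\rho_j$ are unknown. Put $u_i=e^{f_i}\pi_i$ and $v_j=e^{g_j}\rho_j$. An observed entry then has law
\begin{equation}\label{eq:Q}
Q_{ij}(dx)=c_{ij}\,e^{xm_{\star,ij}}u_i(x)v_j(x)\,\nu(dx),
\end{equation}
where $c_{ij}$ is a normalizing constant. Exponential factors can be absorbed into $u_i$ and $v_j$, so at most an orthogonal projection $\cP M_\star$ is identified. We consider three models.
\begin{itemize}
\item[(C)] \emph{Common.} None of the functions depends on $i$ or $j$, and $\cP$ subtracts the overall mean. This is the model and the error measure of \cite{A}.
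\item[(R)] \emph{Row-specific.} Only $f_i,\pi_i$ may vary, and $\cP$ subtracts the row means.
\item[(T)] \emph{Two-way.} All the functions may vary, and $\cP$ centers both rows and columns.
\end{itemize}
Let $\pi_L=\min_{ij}\PP(W_{ij}=1)>0$ and $\pi_U=\max_{ij}\PP(W_{ij}=1)$, and set
\[
D=\pi_L\,n_1n_2/n,\qquad \Sigma_r=\sum_{k>r}\sigma_k(\cP M_\star).
\]
Thus $D$ is within a factor of two of $\pi_L(n_1\wedge n_2)$.

\subsection{The Proposed Estimator}

Let $\|\cdot\|_\diamond$ be either $\|\cdot\|_{\max}$ or $\|\cdot\|_\infty$. Let $0<\alpha\le\gamma$, with $\gamma=\alpha$ in the second case. For a loss $\cL$ defined below, the estimator is
\begin{equation}\label{eq:est}
\hat M\in\mathop{\arg\min}_{M\in\cK}\ \cL(M)+\lambda\|\cP M\|_\star,\qquad
\cK=\{M:\|M\|_\infty\le\alpha,\ \|M\|_\diamond\le\gamma\}.
\end{equation}

\textbf{Weights.} Given $W$, the observed entries are independent with laws \eqref{eq:Q}. Weights computed from $W$ alone therefore cause no bias. A \emph{design} is a triple $(w,p,q)$ with $0\le w\le W$ and $0<p\le q\le1$. With $G$ a standard Gaussian matrix, put
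\begin{gather*}
\cB_t=\{A:\|A\|_\diamond\le1,\ \|A\|_\star\le t\},\qquad \Psi(t)=\sqrt{nq}\,t+n,\\
F_t(w)=\E_G\sup_{A\in\cB_t}\sum_{ij}\sqrt{w_{ij}}\,G_{ij}A_{ij}.
\end{gather*}
The design is \emph{balanced} if, for all $t>0$ and $A\in\cB_t$,
\begin{equation}\label{eq:bal}
p\|A\|_F^2-C_0\Psi(t)\le\|A\|_w^2\le q\|A\|_F^2+C_0\Psi(t),\qquad F_t(w)\le C_0\Psi(t).
\end{equation}
Here $C_0$ is the universal constant of Lemma~\ref{le:design}. We use three designs.
\begin{itemize}
\item[(D1)] \emph{Spectral}, for $\|\cdot\|_{\max}$. Maximize $p\le1$ subject to $0\le w\le W$ and $\|w-pJ\|\le\sqrt{np}$, and set $q=p$.
\item[(D2)] \emph{Unit}, for $\|\cdot\|_\infty$. Take $(w,p,q)=(W,\pi_L,\pi_U)$.
\item[(D3)] \emph{Exhaustive}, for $\|\cdot\|_\infty$. Among balanced designs $(w,p,p)$ with $w$ a zero--one matrix, take one with the largest $p$. If there is none, output $\hat M=0$.
\end{itemize}
Designs (D1) and (D3) require no knowledge of the observation probabilities.

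\textbf{Pairwise loss for (C) and (R).} Let
\[
l(\theta;T)=\frac{\log(1+e^{-T\theta})}{1\vee\alpha|T|},\qquad
\cL_{\rm row}(M)=\sum_i\sum_{j<j'}\frac{w_{ij}w_{ij'}}{w_{i\cdot}}\,l(m_{ij}-m_{ij'};X_{ij}-X_{ij'}),
\]
where $w_{i\cdot}=\sum_jw_{ij}$ and empty rows are omitted. Define $\cL_{\rm col}$ symmetrically. We take $\cL=\cL_{\rm row}+\cL_{\rm col}$ in (C) and $\cL=\cL_{\rm row}$ in (R). This is the loss of \cite{A} with three changes: the weights $w$, the division by $w_{i\cdot}$, and the denominator of $l$, which bounds the score without biasing it.

\textbf{Cycle loss for (T).} A pair in one row cancels $u_i$ but not $v_j$. To cancel both, we follow a closed walk whose observed values alternate between a short interval and its translate.

Fix $\epsilon\in(0,1)$ and $\ell=\lceil4/\epsilon^2\rceil$. Give each cell an independent uniform color in $\{1,\dots,2\ell\}$, and let $W^{(t)}$ indicate the observed cells of color $t$. Maximize $p\le1$ subject to, for every $t$,
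\begin{equation}\label{eq:cd}
0\le w^{(t)}\le W^{(t)},\quad \|w^{(t)}-pJ\|\le\sqrt{np},\quad
\max_i\sum_jw^{(t)}_{ij}\le2pn_2,\quad \max_j\sum_iw^{(t)}_{ij}\le2pn_1 .
\end{equation}
Put $P_t=w^{(t)}/(p\sqrt{n_1n_2})$, $\hat D=pn_1n_2/n$ and $K=\lceil\hat D^{1-\epsilon}\rceil$. For $k\le K$ let $I_k=[(k-1)/K,k/K)$.

A \emph{cycle} $\be=(e_1,\dots,e_{2\ell})$ is a sequence of cells $e_{2a-1}=(i_a,j_a)$, $e_{2a}=(i_{a+1},j_a)$, where $i_{\ell+1}=i_1$ and indices may repeat. Define
\[
M(\be)=\sum_t(-1)^{t-1}m_{e_t},\qquad \omega_\be=pn_1n_2\prod_t(P_t)_{e_t}.
\]
Then $M(\be)=(\cP M)(\be)$. If $\omega_\be>0$, the cells of $\be$ are observed, and they are distinct because their colors differ. Let $\chi^+_{\be,k}$ indicate that $X_{e_t}\in I_k+1$ for all odd $t$ and $X_{e_t}\in I_k$ for all even $t$. Let $\chi^-_{\be,k}$ indicate the opposite pattern. The loss is
\begin{equation}\label{eq:cl}
\cL(M)=K^{2\ell-1}\sum_{k=1}^K\sum_\be\omega_\be\big\{\chi^+_{\be,k}e^{-M(\be)/2}+\chi^-_{\be,k}e^{M(\be)/2}\big\}.
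\end{equation}
The cells with values in $I_k\cup(I_k+1)$ form a sparse graph, which may contain too few $4$-cycles. This is the reason for taking $\ell$ large.

\subsection{Optimization}

The programs (D1) and \eqref{eq:cd} are semidefinite, since $\sqrt p$ is concave. A feasible point within a factor of two of the optimum suffices for our results. Both losses are convex. The pairwise loss has no more terms than the loss of \cite{A}. The cycle loss is a sum of $2K$ traces of products of $2\ell$ matrices, so its value and gradient cost $O(K\ell n^3)$ operations.

Call $\tilde M\in\cK$ an \emph{$R$-minimizer} if its objective in \eqref{eq:est} is within $R$ of the minimum. Standard convex programming finds one in polynomial time. The only step that is not polynomial is the search in (D3).

\section{Statistical Guarantee}\label{sec:theory}

The first two assumptions apply to all three models, and the third to (C) and (R).

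\begin{assumption*}\leavevmode
\begin{itemize}
\item[(a)] $M_\star\in\cK$.
\item[(b)] The pairs $(X_{ij},W_{ij})$ are independent and follow the model in question.
\item[(c)] For any two distinct cells in a common row, and in (C) also in a common column, the difference $T$ of independent draws from their laws \eqref{eq:Q} satisfies
\[
\E\,\mathcal W(T)\ge\alpha_w>0,\qquad \mathcal W(T)=\frac{T^2}{4+2e^{2\alpha T}+2e^{-2\alpha T}}.
\]
\end{itemize}
\end{assumption*}

It is enough that (a) hold for one parametrization of the law of the data. In (C) with $\|\cdot\|_\infty$, our assumptions therefore follow from Assumptions (a), (c) and (e) of \cite{A}. We do not use their sub-Gaussian condition or their lower bound on $\pi_U$. If $\rank(M_\star)\le d$ and $\|M_\star\|_\infty\le\alpha$, then (a) also holds for the max-norm with $\gamma=\alpha\sqrt d$.

\begin{lemma}\label{le:design}
For a suitable universal $C_0$, every design $(w,p,p)$ with $\|w-pJ\|\le\sqrt{np}$ is balanced for the max-norm. Under Assumption (b), with probability at least $1-Cn^{-2}$, each of (D1)--(D3) exists, is balanced, and has $p\ge c\pi_L$.
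\end{lemma}

\begin{theorem}\label{th:pair}
Consider (C) or (R) under Assumptions (a)--(c). Put $\kappa=\alpha_w/\{2\log(e/(\alpha^2\alpha_w))\}$ and $\lambda=C_1(\alpha^{-1}+\kappa\gamma)\sqrt{nq}$, where $C_1$ is a large universal constant. Let
\[
\Gamma=\Big(\gamma+\frac1{\alpha\kappa}\Big)\sqrt{\frac n{\pi_L}}\times
\begin{cases}1&\text{for (D1) and (D3)},\\ \sqrt{\pi_U/\pi_L}&\text{for (D2)}.\end{cases}
\]
With probability at least $1-Cn^{-2}$, for all integers $r\ge1$, all $R\ge0$ and all $R$-minimizers $\tilde M$,
\begin{equation}\label{eq:main}
\|\cP(\tilde M-M_\star)\|_F^2\le C\Big(r\Gamma^2+\Gamma\Sigma_r+\frac R{\kappa\pi_L}\Big).
\end{equation}
The bound with $R=0$ also holds for $\E\|\cP(\hat M-M_\star)\|_F^2$.
\end{theorem}

For $R=0$, \eqref{eq:main} bounds the Frobenius error by $C\max\{\sqrt r\,\Gamma,\Sigma_r/\sqrt r\}$, and $\Sigma_r\le\sum_{k\ge r}\sigma_k(M_\star)$. Up to constants, the bound of \cite[Theorem 3.2]{A} is at least the same expression with
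\[
\Gamma_0=\frac{\sqrt n\,\pi_U^{3/2}\log^2n}{\alpha\,\alpha_w\,\pi_L^2}
\]
in place of $\Gamma$. That bound is nontrivial only if $\alpha^2\alpha_w\ge cn^{-1/2}$. In that range, $\Gamma/\Gamma_0\le C(\pi_L/\pi_U)/\log n$ for (D2), and $\Gamma/\Gamma_0\le C(\pi_L/\pi_U)^{3/2}/\log n$ for (D3). Hence even (D2), which adds no computation, improves the earlier bound at every rank.

For the two-way model we replace (c) by a condition on one window of outcome values.

\begin{assumption*}\leavevmode
\begin{itemize}
\item[(d)] There are $b\ge1$ and $s_1,s_2\in[0,1]$ such that, on $[0,2)$, $\nu$ is Lebesgue measure, the density of each $Q_{ij}$ lies in $[1/b,b]$, and
\[
|\log u_i(x)-\log u_i(x')|\le b|x-x'|^{s_1},\qquad |\log v_j(x)-\log v_j(x')|\le b|x-x'|^{s_2}.
\]
\end{itemize}
\end{assumption*}

Any other window reduces to $[0,2)$ by an affine change of $X$, and nothing is required outside it. An exponent of zero means only bounded oscillation, so the functions on that side may be nowhere continuous.

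\begin{theorem}\label{th:cycle}
Consider (T) under Assumptions (a), (b) and (d), with the max-norm, and suppose $D\ge n^\epsilon$. Let $s=1\wedge(s_1+s_2)$. There are $C_2,C$, depending only on $(\epsilon,b,\alpha,\gamma)$, such that the following holds for the loss \eqref{eq:cl} and $\lambda=C_2\sqrt{np}$. With probability at least $1-Cn^{-2}$, for all integers $r\ge1$, all $R\ge0$ and all $R$-minimizers $\tilde M$,
\begin{equation}\label{eq:main2}
\|\cP(\tilde M-M_\star)\|_F^2\le C\Big(\frac{rn+R}{\pi_L}+\sqrt{\frac n{\pi_L}}\,\Sigma_r+n_1n_2D^{-2s(1-\epsilon)}\Big).
\end{equation}
The bound with $R=0$ also holds for $\E\|\cP(\hat M-M_\star)\|_F^2$.

For integer-valued outcomes, (d) may be replaced by $Q_{ij}(\{0\})\wedge Q_{ij}(\{1\})\ge1/b$. With $K=1$, the last term of \eqref{eq:main2} is then absent.
\end{theorem}

If $s_1+s_2>1/2$ and $\epsilon\le1-1/(2s)$, the last term is at most $n/\pi_L$. The $n_1+n_2$ unknown functions then cost only a constant factor. This constant grows quickly as $\epsilon$ decreases.

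We now turn to optimality. Fix $\alpha,\gamma$, a number $b\ge15$, and an $\alpha_w$ that is small enough in terms of $\alpha$. For $1\le d\le n_1\wedge n_2$, let
\[
\mathfrak R=\inf_{\check M}\sup\ \frac{\E\|\check M-\cP M_\star\|_F^2}{n_1n_2},\qquad
\varrho_\infty=1\wedge\frac dD,\qquad \varrho_{\max}=1\wedge\frac dD\wedge\frac1{\sqrt D}.
\]
The supremum is over all laws that satisfy the assumptions of the model, have $\rank(\cP M_\star)\le d$, and observe every cell with probability at least $\pi_L$.

\begin{theorem}\label{th:minimax}
The following hold with constants that do not depend on $n_1,n_2,d,\pi_L$.
\begin{enumerate}
\item In (C) and (R), $\mathfrak R\asymp\varrho_\diamond$ for both choices of $\|\cdot\|_\diamond$.
\item In (T) with the max-norm,
$\mathfrak R\ge c\{\varrho_{\max}+(1+n_1n_2\pi_L)^{-4(s_1+s_2)}\}$.
If $s_1+s_2>1/2$ and $D\ge n^\epsilon$ for a fixed $\epsilon>0$, then $\mathfrak R\asymp\varrho_{\max}$.
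\end{enumerate}
\end{theorem}

The terms $d/D$ and $D^{-1/2}$ are the familiar rates for uniform ignorable sampling \cite{KLT,CZ}. When $D\ge n^\epsilon$, Theorems~\ref{th:cycle} and~\ref{th:minimax} show that uniformly consistent estimation in (T) is possible if and only if $s_1+s_2>0$. For square matrices with $d$ and $\pi_L$ constant, the rate $d/D$ is attainable when $s_1+s_2>1/2$ and unattainable when $s_1+s_2<1/8$.

\section{An Example with Uneven Sampling}\label{sec:ex}

We report no simulations. Instead we give an example in which the gap between the two estimators can be proved.

Let $n_1=n_2=2N$ with $N$ even, and divide the matrix into four $N\times N$ blocks. Let $M_\star$ equal $\xi\xi^\top$ on the lower right block and zero elsewhere, where $\xi\in\{\pm1\}^N$ has sum zero. The $X_{ij}$ are Bernoulli with log-odds $m_{\star,ij}$. The upper left block is fully observed. Every other cell is observed with probability $\pi_L$, independently of its value. Assumptions (a)--(c) hold in (C) with $\alpha=\gamma=1$ and constant $\alpha_w$.

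The estimator of \cite{A} minimizes $\cL_0(M)+\lambda\|M\|_\star$ over $\|M\|_\infty\le1$. Up to an additive constant, $\cL_0$ is $(2N)^{-1}$ times the sum of $\log(1+e^{-(X_e-X_{e'})(m_e-m_{e'})})$ over ordered pairs of distinct observed cells in a common row or column.

\begin{proposition}\label{pr:fail}
Suppose $N^{-1}\ll\pi_L\ll N^{-1/2}$. With probability tending to one, for every $\lambda\ge0$, every such minimizer $M$ has $\|\cP(M-M_\star)\|_F^2\ge cN^2$.
\end{proposition}

In the same range, Theorem~\ref{th:pair} with (D1) gives a squared error of $O(N/\pi_L)=o(N^2)$.

\section{Conclusion}\label{sec:con}

We have determined the minimax rate of nonignorable matrix completion in the model of \cite{A}, and shown that it persists when the selection functions vary over rows and columns.

Three questions remain. First, for growing rank under an entrywise bound alone, we reach the exact rate only through (D3). Our polynomial-time bounds lose a factor $d\wedge(\pi_U/\pi_L)$. Second, we do not know the exact smoothness threshold for the rate $d/D$ in (T). For dense square matrices it lies between $1/8$ and $1/2$. Third, Theorem~\ref{th:cycle} does not cover $D=n^{o(1)}$.

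\bigskip
\begin{center}{\large\bf Supplement Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Quoted Results}

Besides symmetrization, contraction, the inequalities of McDiarmid and Bernstein, and the lemmas of Assouad and Le Cam, we use the following.
\begin{itemize}
\item[(F1)] \cite{LMSS,Pi} We have $\|A\|_\infty\le\|A\|_{\max}\le\sqrt{\rank A}\,\|A\|_\infty$. Also $\|A\circ B\|\le\|A\|_{\max}\|B\|$ and $\|A\circ B\|_\star\le\|A\|_{\max}\|B\|_\star$. Grothendieck's inequality gives $\langle A,B\rangle\le2\|A\|_{\max}\max\xi^\top B\xi'$, with the maximum over sign vectors $\xi,\xi'$.
\item[(F2)] \cite[Theorem 2.1]{LLV} Let $A$ be the adjacency matrix of a graph on $n$ vertices with independent edges of probability at most $q$. With probability at least $1-n^{-2}$, the following holds. If $A'$ arises by reducing the weights of edges incident to at most $10/q$ vertices, and has maximum degree $d'$, then $\|A'-\E A\|\le C(\sqrt{nq}+\sqrt{d'})$.
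\item[(F3)] (Talagrand; see \cite[Theorem 4.1]{LMPV}) Let $Z$ be a continuous process on a bounded Euclidean set $S$ with $\|Z_y-Z_{y'}\|_{\psi_2}\le\|y-y'\|$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. With probability at least $1-e^{-x^2}$, $\sup|Z_y-Z_{y'}|\le C\{\E\sup_{y\in S}\langle G,y\rangle+x\operatorname{diam}S\}$.
\item[(F4)] \cite{Ma} Let $V$ be the supremum of the absolute values of a separable family of sums of independent centered terms bounded by one. If each sum has variance at most $v$, then $V\le2\E V+C(\sqrt{vx}+x)$ with probability at least $1-e^{-x}$.
\item[(F5)] \cite[Theorem 6.12]{BLM} Let $F\ge0$ be a function of independent variables. Suppose there are $F^{(e)}$, not depending on the $e$-th variable, with $0\le F-F^{(e)}\le1$ and $\sum_e(F-F^{(e)})\le F$. Then $\PP(F\ge\E F+x)\le\exp\{-x^2/(2\E F+2x/3)\}$.
\item[(F6)] \cite[Theorem 6.1.1]{Tr} Let $S$ be an $n_1\times n_2$ matrix with independent centered entries bounded by one, whose variances sum to at most $v$ in each row and column. Then $\PP(\|S\|\ge x)\le n\exp\{-x^2/(2v+2x/3)\}$.
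\end{itemize}

\section{Proof of Lemma \ref{le:design}}

\emph{Step 1: the spectral condition implies balance.} Let $\|w-pJ\|\le\sqrt{np}$, and let $A\in\cB_t$ for the max-norm. As in \cite[Lemma 1]{WWMC}, (F1) gives
\[
\big|\|A\|_w^2-p\|A\|_F^2\big|\le\sqrt{np}\,\|A\circ A\|_\star\le\sqrt{np}\,t.
\]
To bound $F_t(w)$, we adapt the split into light and heavy cells from \cite{FKS}. Write $A_{ij}=\langle U_i,V_j\rangle$ with $\sum\|U_i\|^2=\sum\|V_j\|^2\le t$. Round $\|U_i\|^2$ and $\|V_j\|^2$ up to positive multiples $x_i^2$ and $y_j^2$ of $t/n$, with $x_i,y_j>0$. Then $\|x\|^2+\|y\|^2\le3t$, so $(x,y)$ takes at most $\binom{3n}{n}\le8^n$ values.

On the cells with $x_iy_j\le1$, apply Grothendieck's inequality with the matrix $(A_{ij}/(x_iy_j))$, which has max-norm at most one. On the other cells, apply it with $A$. This bounds $\sum\sqrt{w_{ij}}G_{ij}A_{ij}$ by four times the maximum of a fixed family of at most $2\cdot16^n$ centered Gaussian variables. Each has variance at most $\langle w,H\rangle$ for some $(x,y)$, where
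\[
H_{ij}=1\wedge x_i^2y_j^2=x_iy_j\,e^{-|\log x_i+\log y_j|}.
\]
The kernel $e^{-|z-z'|}$ is positive definite with unit diagonal, so the exponential factor has max-norm at most one. Hence $\|H\|_\star\le\|x\|\|y\|$, and
\[
\langle w,H\rangle\le p\|x\|^2\|y\|^2+\sqrt{np}\,\|x\|\|y\|\le C(pt^2+\sqrt{np}\,t).
\]
The Gaussian maximal inequality gives $F_t(w)\le C\{n(pt^2+\sqrt{np}\,t)\}^{1/2}\le C\Psi(t)$.

\emph{Step 2: trimming.} Let $B$ have i.i.d.\ Bernoulli$(q)$ entries with $nq\ge1$. Obtain $B'$ by zeroing all rows and columns with more than $8nq$ ones. A row or column sum $S$ satisfies $\PP(S\ge x)\le(enq/x)^x\le e^{-x}$ for $x\ge8nq$. Thus $\E\sum(B-B')_{ij}\le Cn/(nq)$.

With $k=\lceil5/q\rceil$, the probability that at least $k$ rows are zeroed is at most $(en/k)^ke^{-8nqk}\le e^{-35n}$. The same holds for columns. Applying (F2) to the bipartite graph gives
\begin{equation}\label{eq:trim}
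\PP\big(\|B'-qJ\|\le C\sqrt{nq}\big)\ge1-2n^{-2}.
\end{equation}
Since $\|B'-qJ\|\le9nq$ always, we also have $\E\|B'-qJ\|\le C\sqrt{nq}$.

In the rest of this step and in Step 3, $\cB_t$ refers to $\|\cdot\|_\infty$. We have shown that
\begin{equation}\label{eq:bern}
\E\sup_{A\in\cB_t}\langle B-qJ,A\rangle\le C\sqrt{nq}\,t+Cn\min\{nq,(nq)^{-1}\}.
\end{equation}
This also holds for $nq<1$, because $\E\sum|B_{ij}-q|\le n^2q$.

\emph{Step 3: random patterns are balanced.} Let $W$ have independent Bernoulli entries with means in $[p,q]$. By Jensen's inequality $F_t$ is nondecreasing on zero--one matrices, so $\E F_t(W)\le\E F_t(B)$. Write
\[
B\circ G=\int_0^\infty(B^+_x-B^-_x)\,dx,\qquad B_x^\pm=B\circ\one\{\pm G>x\}.
\]
Each $B_x^\pm$ has i.i.d.\ Bernoulli entries with mean $q_x=q\,\PP(G_{11}>x)$. We have $\int\sqrt{q_x}\,dx\le C\sqrt q$. Also $\int\min\{nq_x,(nq_x)^{-1}\}\,dx\le C$, because $-(\log q_x)'\ge c$. Integrating \eqref{eq:bern} gives $\E F_t(W)\le C\Psi(t)$.

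Let $A^G$ attain the supremum in $F_t(W)$, and let $F^{(e)}$ be the value of $F_t$ after setting $W_e=0$. Then
\[
0\le F_t(W)-F^{(e)}\le W_e\,\E_G(G_eA^G_e)\le1,
\]
and the terms $W_e\,\E_G(G_eA^G_e)$ sum to $F_t(W)$. Put $t_0=\sqrt{n/q}$. By (F5), $F_{t_0}(W)\le Cn$ with probability at least $1-e^{-n}$. Since $\cB_t\subset(1\vee t/t_0)\cB_{t_0}$, this gives $F_t(W)\le C\Psi(t)$ for all $t$.

Next let $V_t=\sup_{A\in\cB_t}|\sum(W_{ij}-\E W_{ij})A_{ij}^2|$. Symmetrization, contraction and the comparison of Rademacher with Gaussian averages give $\E V_t\le C\,\E F_t(W)$. Each sum has variance at most $qt^2$. By (F4), $V_t\le C\Psi(t)$ with probability at least $1-e^{-n}$. A matrix with $\|A\|_\infty\le1$ has $\|A\|_\star\le n^{3/2}$, and $\Psi(1)\le2n$. A union bound over dyadic $t\in[1,2n^{3/2}]$ therefore covers all $t$. So, for a large enough $C_0$, $(W,p,q)$ is balanced with probability at least $1-Cn^{-2}$.

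\emph{Step 4: the three designs.} Step 3 covers (D2). Couple $W$ with an i.i.d.\ Bernoulli$(\pi_L)$ matrix $B\le W$. Step 3 makes $(B,\pi_L,\pi_L)$ a candidate in (D3). For (D1), if $n\pi_L\ge1$, then \eqref{eq:trim} with $C\ge1$ shows that $(w,p)=(B'/C^2,\pi_L/C^2)$ is feasible. If $n\pi_L<1$, then $(0,\pi_L)$ is feasible. Step 1 gives balance. \qed

\section{Proof of Theorem \ref{th:pair}}

For $M\in\cK$ write $\Delta=\cP(M-M_\star)$. Row and column averaging are contractions for both norms, so $\|\Delta\|_\diamond\le8\gamma$. In every model,
\[
Y(\Delta):=\cL(M)-\cL(M_\star)
\]
depends on $M$ only through $\Delta$. For a continuous function $Z$ of $\Delta$, define the norm
\[
[Z]=\sup_{M\in\cK}\frac{|Z(\Delta)|}{\sqrt{nq}\,\|\Delta\|_\star+\gamma n}.
\]
The next two lemmas serve for both losses. The second is the standard decomposability argument \cite{NW}.

\begin{lemma}\label{le:proc}
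Fix a balanced design. If $Z(0)=0$ and $\|Z(\Delta)-Z(\Delta')\|_{\psi_2}\le\|\Delta-\Delta'\|_w$, then $\PP([Z]>Cx)\le e^{-nx^2}$ for $x\ge1$. In particular, $(\E[Z]^h)^{1/h}\le C$ for $1\le h\le n$.
\end{lemma}

\begin{proof}
Rescale by $8\gamma$, and restrict the process to those $A=\Delta/(8\gamma)$ that lie in $\cB_t$. By \eqref{eq:bal}, their image under $A\mapsto\sqrt w\circ A$ has Gaussian width at most $C_0\Psi(t)$. Its diameter is at most $C\Psi(t)/\sqrt n$, because
\[
n\|A\|_w^2\le nqt^2+C_0n\Psi(t)\le C\Psi(t)^2.
\]
By (F3), the rescaled supremum is at most $Cx\Psi(t)$ except with probability $e^{-4nx^2}$. Take a union bound over the at most $2n$ dyadic values $t\in[1,2n^{3/2}]$.
\end{proof}

\begin{lemma}\label{le:det}
Suppose $Y(\Delta)\ge\mu\|\Delta\|_F^2-\frac\lambda2\|\Delta\|_\star-\delta$ for all $M\in\cK$, where $\mu>0$ and $\delta\ge0$. Then every $R$-minimizer satisfies, for every $r\ge1$,
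\[
\|\Delta\|_F^2\le C\{r\lambda^2/\mu^2+(\lambda\Sigma_r+\delta+R)/\mu\}.
\]
\end{lemma}

\begin{proof}
Put $\Theta=\cP M_\star$. Let $\Delta_2$ be the compression of $\Delta$ to the orthogonal complements of the top $r$ left and right singular spaces of $\Theta$. Then $\Delta_1=\Delta-\Delta_2$ satisfies $\|\Delta_1\|_\star\le\sqrt{2r}\|\Delta\|_F$, and
\[
\|\Theta+\Delta\|_\star\ge\|\Theta\|_\star-2\Sigma_r+\|\Delta_2\|_\star-\|\Delta_1\|_\star.
\]
Comparing the objective with its value at $M_\star$ gives $\mu\|\Delta\|_F^2\le\frac32\lambda\sqrt{2r}\|\Delta\|_F+2\lambda\Sigma_r+\delta+R$. Solve this quadratic inequality.
\end{proof}

We now condition on a pattern $W$ for which the conclusions of Lemma~\ref{le:design} hold.

\emph{Step 1: one pair.} Take two cells paired by the loss, with parameters $m,m'$ and values $x,x'$. Put $T=x-x'$ and $\theta_\star=m-m'$. Their joint law is $e^{xm+x'm'}$ times a measure that is symmetric in $(x,x')$. The function
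\[
e^{xm+x'm'}\,l'(\theta_\star;T)=-\frac{T}{1\vee\alpha|T|}\cdot\frac1{e^{-xm-x'm'}+e^{-xm'-x'm}}
\]
is antisymmetric, and $|l'|\le1/\alpha$. Hence $\E\,l'(\theta_\star;T)=0$.

For $|\theta|\le2\alpha$ we have $l''(\theta;T)\ge2\mathcal W(T)/(1\vee\alpha|T|)$. Also $\alpha^2\mathcal W(T)\le e^{-\alpha|T|}/2$, so in particular $\alpha^2\alpha_w\le1/2$. The event $\alpha|T|>\log(e/(\alpha^2\alpha_w))$ thus contributes at most $\alpha_w/2$ to $\E\,\mathcal W(T)$. It follows that $\E\{\mathcal W(T)/(1\vee\alpha|T|)\}\ge\kappa$. Taylor's formula gives
\begin{equation}\label{eq:curv}
\E\{l(\theta;T)-l(\theta_\star;T)\}\ge\kappa(\theta-\theta_\star)^2\qquad(|\theta|\le2\alpha).
\end{equation}

\emph{Step 2: the mean of $Y$.} Obtain $A$ from $\Delta$ by subtracting the $w$-weighted mean of each nonempty row. Then $\|A\|_\diamond\le16\gamma$ and
\[
\sum_i\sum_{j<j'}\frac{w_{ij}w_{ij'}}{w_{i\cdot}}(\Delta_{ij}-\Delta_{ij'})^2=\|A\|_w^2.
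\]
Let $\Delta^{\rm row}$ be $\Delta$ with its ordinary row means removed, and let $z=\|A-\Delta^{\rm row}\|_F$. The difference is constant along rows. Hence $\|A\|_F^2=\|\Delta^{\rm row}\|_F^2+z^2$ and $\|A\|_\star\le\|\Delta\|_\star+z$. Apply \eqref{eq:bal} to $A/(16\gamma)$ and minimize over $z$ to get
\[
\|A\|_w^2\ge p\|\Delta^{\rm row}\|_F^2-C\gamma\sqrt{nq}\,\|\Delta\|_\star-C\gamma^2nq/p.
\]
In (R), $\Delta^{\rm row}=\Delta$. In (C), the same bound holds for columns, and $\|\Delta^{\rm row}\|_F^2+\|\Delta^{\rm col}\|_F^2\ge\|\Delta\|_F^2$ because $\Delta$ has mean zero. In both models, \eqref{eq:curv} gives
\begin{equation}\label{eq:mean}
\E Y(\Delta)\ge\kappa\{p\|\Delta\|_F^2-C\gamma\sqrt{nq}\,\|\Delta\|_\star-C\gamma^2nq/p\}.
\end{equation}

\emph{Step 3: fluctuations.} Let $H=\Delta-\Delta'$. Changing $X_{ij}$ changes the row part of $Y(\Delta)-Y(\Delta')$ by at most
\[
\delta_{ij}=\frac2\alpha\,w_{ij}\sum_{j'}\frac{w_{ij'}}{w_{i\cdot}}|H_{ij}-H_{ij'}|.
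\]
Jensen's inequality and $w\le1$ give $\sum\delta_{ij}^2\le8\alpha^{-2}\|H\|_w^2$. The column part is the same. By McDiarmid's inequality, Lemma~\ref{le:proc} applies to $c\alpha(Y-\E Y)$. So $[Y-\E Y]\le C/\alpha$ with probability at least $1-e^{-n}$.

Together with \eqref{eq:mean}, this verifies the hypothesis of Lemma~\ref{le:det} for large $C_1$, with
\[
\mu=\kappa p,\qquad \delta=C(\kappa\gamma^2nq/p+\gamma n/\alpha)\le C\lambda^2/\mu.
\]
Since $\lambda/\mu\le C\Gamma$ and $p\ge c\pi_L$, we obtain \eqref{eq:main}. The squared error never exceeds $\alpha^2n^2$. The exceptional event therefore adds at most $C\alpha^2\le C\Gamma^2$ to its expectation. \qed

\section{Proof of Theorem \ref{th:cycle}}

Constants in this section depend on $(\epsilon,b,\alpha,\gamma)$. We may assume that $n$ exceeds such a constant.

\emph{Step 1: the design.} Each $W^{(t)}$ dominates an i.i.d.\ Bernoulli matrix with mean $\pi_L/(2\ell)$. Since $D\ge n^\epsilon$, all row and column sums of these matrices are at most twice their means, except with probability $Cn^{-2}$. Trimming as in \eqref{eq:trim} and rescaling gives a feasible point of \eqref{eq:cd} with $p\ge c\pi_L$. Condition on a pattern and a coloring for which this holds.

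The average $w=(2\ell)^{-1}\sum_tw^{(t)}$ satisfies $\|w-pJ\|\le\sqrt{np}$. So $(w,p,p)$ is balanced by Lemma~\ref{le:design}. Put
\[
\Pi=J/\sqrt{n_1n_2},\qquad E_t=P_t-\Pi,\qquad \theta=\hat D^{-1/2},\qquad \vartheta=(K/\hat D)^{1/4}.
\]
Then $\|E_t\|\le\theta\le\vartheta$, $\hat D\ge cn^\epsilon$ and $\hat D/K\ge cn^{\epsilon^2}$. The choice of $\ell$ gives
\begin{equation}\label{eq:mix}
\theta^{2\ell-2}\le C/n,\qquad \vartheta^{2\ell-1}\le C/n.
\end{equation}

\emph{Step 2: cancellation of the nuisance functions.} Let $I$ be $I_k$ or $I_k+1$, with left endpoint $x_0$, and let bars denote averages over $I$. By (d),
\[
\frac{\overline{u_iv_j}}{\bar u_i\bar v_j}=1+\overline{(u_i/\bar u_i-1)(v_j/\bar v_j-1)}=1+O(K^{-s_1-s_2}),
\]
and this ratio is at least $e^{-b}$. Thus $Q_{ij}(I)=c_{ij}e^{x_0m_{\star,ij}}K^{-1}\bar u_i\bar v_j\exp\{O(K^{-s})\}$. For some numbers $A_{ik}$ and $B_{jk}$, it follows that
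\[
\log\frac{Q_{ij}(I_k+1)}{Q_{ij}(I_k)}=m_{\star,ij}+A_{ik}+B_{jk}+O(K^{-s}).
\]
These numbers cancel in the alternating sum along a cycle. For $\omega_\be>0$, independence gives
\[
\E\chi^\pm_{\be,k}=\eta_{\be,k}\exp\{\pm(M_\star(\be)+z_{\be,k})/2\},\qquad |z_{\be,k}|\le CK^{-s},\quad \eta_{\be,k}\asymp K^{-2\ell}.
\]
The expectation of the braces in \eqref{eq:cl} is therefore $2\eta_{\be,k}\cosh\{(\Delta(\be)-z_{\be,k})/2\}$. Now $\cosh x\ge1+x^2/2$ for all $x$, and $\cosh x\le1+Cx^2$ for bounded $x$. Hence
\begin{equation}\label{eq:cm}
\E Y(\Delta)\ge c\sum_\be\omega_\be\Delta(\be)^2-CK^{-2s}\sum_\be\omega_\be .
\end{equation}
For integer outcomes and $K=1$, the log-odds formula is exact. Then $z_{\be,1}=0$ and the last term is absent. The remaining steps apply to both cases.

\emph{Step 3: curvature.} For any matrices $Z_t$ we have $\sum_\be\prod_t(Z_t)_{e_t}=\tr(Z_1Z_2^\top Z_3\cdots Z_{2\ell}^\top)$. Expand $\Delta(\be)^2$ and each $P_t=\Pi+E_t$. This writes $(pn_1n_2)^{-1}\sum\omega_\be\Delta(\be)^2$ as a signed sum of a bounded number of such traces. In each trace, $Z_t$ is $\Pi\circ\Delta^{\circ a_t}$ or $E_t\circ\Delta^{\circ a_t}$, where the entrywise powers satisfy $\sum a_t=2$. By (F1),
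\[
\|E_t\circ\Delta^{\circ a}\|\le C\theta,\qquad \|\Pi\circ\Delta^{\circ a}\|_\star\le C,\qquad
\|\Pi\circ\Delta^{\circ a}\|_\star\le\frac{C\|\Delta\|_\star}{\sqrt{n_1n_2}}\ \text{ if }a\ge1.
\]
We group the traces by their number of $E$ factors.
\begin{itemize}
\item \emph{None.} These traces sum to the average of $\Delta(\be)^2$ over independent uniform indices. Two positions of a cycle share at most one index, and $\Delta$ is centered in rows and columns. The cross terms thus vanish, and the sum is $2\ell\|\Delta\|_F^2/(n_1n_2)$.
\item \emph{One.} Either some $\Pi$ factor has $a_t\ge1$, or the trace equals $\langle E_t,\Delta\circ\Delta\rangle/\sqrt{n_1n_2}$. In both cases its modulus is at most $C\theta\|\Delta\|_\star/\sqrt{n_1n_2}$.
\item \emph{At least two, but not all.} Use the nuclear norm for one $\Pi$ factor and the spectral norm for the other factors. The modulus is at most $C\theta^2$.
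\item \emph{All.} The modulus is at most $Cn\theta^{2\ell}\le C\theta^2$, by \eqref{eq:mix}.
\end{itemize}
The same expansion with all $a_t=0$ gives $\sum\omega_\be\le Cpn_1n_2$. Substituting in \eqref{eq:cm} yields
\begin{equation}\label{eq:cm2}
\E Y(\Delta)\ge cp\|\Delta\|_F^2-C\sqrt{np}\,\|\Delta\|_\star-Cn-Cpn_1n_2K^{-2s}.
\end{equation}

\emph{Step 4: no cell carries too much weight.} Let $\E_\tau$ denote conditional expectation given the outcomes of colors at most $\tau$. Fix $\tau$ and put
\[
y_{e,k}=W_e\,\E_\tau\one\{X_e\in I_k\cup(I_k+1)\},\qquad
\tilde\omega_\be=K^{2\ell-1}\omega_\be\sum_k\prod_ty_{e_t,k}.
\]
For a color $t$ and a bin $k$, multiply the $2\ell-1$ matrices $KP_{t'}\circ y_{\cdot,k}$ with $t'\ne t$. Take them in cyclic order starting after $t$, and transpose those with even $t'$. Let $\Lambda$ be $\sqrt{n_1n_2}$ times the largest entry of any of these products. Since $\sum_ky_{e,k}\le1$,
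\begin{equation}\label{eq:load}
\sum_{\be:\,e_t=e}\tilde\omega_\be\le\Lambda w_e^{(t)}\qquad\text{for all }t\text{ and }e.
\end{equation}
We claim that $(\E\Lambda^h)^{1/h}\le C$ for $h=\lceil2\log n\rceil$.

Let $\iota_1,\iota_2$ be the positive constant unit vectors, so that $\Pi=\iota_1\iota_2^\top$. Call a matrix $\bar P\ge0$ \emph{regular} if
\[
\bar P\iota_2\le4\iota_1,\qquad \bar P^\top\iota_1\le4\iota_2,\qquad \|\bar P-\Pi\|\le2\vartheta .
\]
An alternating product of $2\ell-1$ regular matrices has entries at most $C/\sqrt{n_1n_2}$. To see this, write $\bar E_a=\bar P_a-\Pi$. With transposes suppressed,
\[
\prod_a\bar P_a=\prod_a\bar E_a+\sum_a\Big(\prod_{a'<a}\bar E_{a'}\Big)\Pi\Big(\prod_{a'>a}\bar P_{a'}\Big).
\]
The first term has spectral norm at most $C/n$, by \eqref{eq:mix}. Each other term has entries of modulus at most $5^{2\ell}/\sqrt{n_1n_2}$, because $|\bar E_a|\le\bar P_a+\Pi$ entrywise.

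Each $P_t$ is regular by \eqref{eq:cd}. As $K\le n$, we always have $\Lambda\le Cn^{2\ell}$.

Now fix $k$ and put $\beta=1\wedge(2b/K)$. On colors $t>\tau$ we have $y_{e,k}\le\beta$, and we set $\bar P_t=P_t$. On colors $t\le\tau$, couple the independent indicators $y_{e,k}$ below i.i.d.\ Bernoulli$(\beta)$ variables $B_e$, and set $\bar P_t=P_t\circ B/\beta$. In both cases $KP_t\circ y_{\cdot,k}\le2b\bar P_t$.

For $t\le\tau$, Bernstein's inequality shows that the first two regularity conditions fail with probability at most $n\exp(-c\hat D/K)$. For the third, apply (F6) to $w^{(t)}\circ(B-\beta J)$ with $v=2\beta pn$ and $x=\beta p\sqrt{n_1n_2}\,\vartheta$. Since $\beta\ge1/K$, both $x^2/v$ and $x$ are at least $c(\hat D/K)^{1/2}$. A union bound over colors and bins gives
\[
\PP(\Lambda>C)\le Cn^2\exp(-cn^{\epsilon^2/2}).
\]
Together with $\Lambda\le Cn^{2\ell}$, this proves the claim.

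\emph{Step 5: fluctuations.} We reveal one color at a time, writing $Y-\E Y=\sum_{\tau=1}^{2\ell}(\E_\tau Y-\E_{\tau-1}Y)$. Every cycle of positive weight has exactly one cell of color $\tau$. So $\E_\tau Y=\sum_e\phi_e$, where $e$ runs over the cells of that color and $\phi_e$ collects the cycles with $e_\tau=e$. Given the earlier colors, the functions $\phi_e$ are independent. With independent random signs $\varepsilon_e$, symmetrization gives
\[
\E\,[\E_\tau Y-\E_{\tau-1}Y]^h\le2^h\,\E\Big[\sum_e\varepsilon_e\phi_e\Big]^h ,
\]
where the square brackets denote the norm of Lemma~\ref{le:proc}.

Let $H=\Delta-\Delta'$. The exponents in \eqref{eq:cl} are bounded on $\cK$, so
\[
|\phi_e(\Delta)-\phi_e(\Delta')|\le C\sum_{\be:\,e_\tau=e}\tilde\omega_\be|H(\be)|.
\]
By the Cauchy--Schwarz inequality and two applications of \eqref{eq:load},
\[
\sum_e|\phi_e(\Delta)-\phi_e(\Delta')|^2\le C\Lambda\sum_\be\tilde\omega_\be\sum_tH_{e_t}^2\le C\Lambda^2\|H\|_w^2 .
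\]
Conditionally on the outcomes, Lemma~\ref{le:proc} therefore bounds the $L^h$ norm of $[\sum_e\varepsilon_e\phi_e]$ by $C\Lambda$. By Step 4 and summation over $\tau$, $(\E[Y-\E Y]^h)^{1/h}\le C$. Markov's inequality gives $[Y-\E Y]\le C$ with probability at least $1-n^{-2}$.

With \eqref{eq:cm2}, this verifies the hypothesis of Lemma~\ref{le:det} for large $C_2$, with $\mu=cp$ and $\delta=Cn+Cpn_1n_2K^{-2s}$. For integer outcomes, $\delta=Cn$. We have $p\ge c\pi_L$, and under (d) also $K\ge cD^{1-\epsilon}$. This proves \eqref{eq:main2}. The expectation bound follows as in Theorem~\ref{th:pair}. \qed

\section{Proof of Theorem \ref{th:minimax}}

\emph{Upper bounds.} In (C) and (R), use (D3) for $\|\cdot\|_\infty$ and (D1) for the max-norm. In (T), use Theorem~\ref{th:cycle} after decreasing $\epsilon$ so that $2s(1-\epsilon)\ge1$. Taking $r=d$ gives $\mathfrak R\le Cd/D$, and always $\mathfrak R\le4\alpha^2$. For the max-norm, $\Sigma_1\le4\gamma\sqrt{n_1n_2}$. So $r=1$ gives $\mathfrak R\le CD^{-1/2}$ when $D\ge1$.

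In both lower bounds, each cell is observed with probability $\pi_L$, independently of its value.

\emph{The bound $c\varrho_\diamond$.} We use a centered version of the block construction of \cite{KLT}. Let $X_{ij}$ have density proportional to $e^{xm_{ij}}$ on $[0,2)$, with $|m_{ij}|\le1\wedge\alpha$. These laws belong to all three models and satisfy (c) and (d). Their variances are at most one, so the Kullback--Leibler divergence between parameters $m$ and $m'$ is at most $(m-m')^2/2$.

By symmetry assume $n_1\ge n_2$. Let $d'=d\wedge\lfloor n_2/2\rfloor$. For the max-norm, replace $d'$ by $d'\wedge\lceil\sqrt D\rceil$. Take a $\lfloor n_1/2\rfloor\times d'$ sign matrix and repeat it horizontally $\lfloor n_2/(2d')\rfloor$ times to form $S$. Let $M$ be
\[
\delta\begin{pmatrix}S&-S\\-S&S\end{pmatrix},\qquad \delta^2=c_0(1\wedge d'/D),
\]
padded with zeros. Then $\cP M=M$ and $\rank M\le d'$. By (F1), $M\in\cK$ for small $c_0$.

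The signs control disjoint sets of cells of equal size. Each set has at most $2n_2/d'$ cells, and together they cover at least a third of the matrix. Flipping one sign changes the law of the data by a divergence of at most $4\pi_Ln_2\delta^2/d'\le8c_0$. Assouad's lemma gives $\mathfrak R\ge c\delta^2\ge c\varrho_\diamond$.

\emph{The smoothness term in (T).} Let $H=\lceil2(1+n_1n_2\pi_L)^2\rceil$. With independent random signs $\varepsilon_k,\varepsilon'_k$ indexed modulo $H$, define on $[0,1]$
\[
\zeta(y)=\varepsilon_{\lfloor Hy\rfloor}\sin(2\pi Hy)+\varepsilon'_{\lfloor Hy-1/4\rfloor}\cos(2\pi Hy).
\]
Every realization is bounded by $2$, is $CH$-Lipschitz, and has integral zero. Also $\E\zeta(y)=0$ and $\E\zeta(y)^2=1$. Values at points whose mutual distances in $\mathbb R/\mathbb Z$ exceed $1/H$ involve different signs, so they are independent.

Fix sign vectors $\xi\in\{\pm1\}^{n_1}$ and $\xi'\in\{\pm1\}^{n_2}$ whose sums are $0$ or $1$. Put $z=x-1$, $\eta=c_0H^{-s_1}$ and $\delta=c_0^2H^{-s_1-s_2}$. We compare two hypotheses, with outcomes in $[0,2)$.

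Under the first, $M_\star=\delta\xi\xi'^\top$ and $X_{ij}$ has density
\[
\frac{e^{zm_{\star,ij}}}{2\cosh(\delta z)}=\tfrac12\{1+\xi_i\xi'_j\tanh(\delta z)\}.
\]
Under the second, $M_\star=0$ and $X_{ij}$ has density $u_iv_j/2$, where
\[
u_i(x)=1+\eta\,\xi_i\zeta(|z|),\qquad v_j(x)=1+\eta^{-1}\xi'_j\zeta(|z|)\tanh(\delta z).
\]
This density integrates to one, because $\zeta$ has integral zero and the terms containing $\tanh$ are odd in $z$. For small $c_0$, both hypotheses satisfy (a), (b) and (d), for every realization of $\zeta$.

The average of $u_iv_j/2$ over $\zeta$ is the first density. Hence the mixture of the second hypothesis has the same likelihood as the first whenever the observed values of $|z|$ are more than $1/H$ apart in $\mathbb R/\mathbb Z$. Under the first hypothesis these values are independent and uniform. Separation thus fails with probability at most $(n_1n_2\pi_L)^2/H\le1/2$, so the total variation distance is at most $1/2$. Finally $\|\cP(\xi\xi'^\top)\|_F^2\ge cn_1n_2$. Le Cam's lemma gives $\mathfrak R\ge c\delta^2\ge c(1+n_1n_2\pi_L)^{-4(s_1+s_2)}$. \qed

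\section{Proof of Proposition \ref{pr:fail}}

Write $\cL_0=\cL_1+\cL_2$, where $\cL_1$ contains the pairs inside the upper left block. With probability tending to one, two events hold. At most $4\pi_LN^2$ cells outside that block are observed, and at least a third of the pairs in $\cL_1$ have different outcomes. The first event gives $0\le\cL_2\le C\pi_LN^2$ on the feasible set.

Suppose a minimizer has the form $M=M_\star+aJ+H$ with $\|H\|_F\le\eta N$ and $\eta\le1/2$. Let $M_{22}$ be its lower right block. Zeroing everything outside the upper left block leaves $\cL_1$ unchanged. It lowers the nuclear norm by at least
\[
\|M_{22}\|_\star\ge\xi^\top M_{22}\,\xi/N\ge N/2.
\]
Optimality of $M$ therefore forces $\lambda\le C\pi_LN$.

Now let $M'$ equal $X$ on the upper left block and zero elsewhere. Then $\|M'\|_\star\le N^{3/2}$. Each pair with different outcomes has loss $\log(1+e^{-1})<\log2$ at $M'$, so $\cL_1(M')\le\cL_1(0)-cN^2$. On the other hand, the pair losses are $1$-Lipschitz, so $\cL_1(M)=\cL_1(H)\ge\cL_1(0)-C\eta N^2$. Comparing $M$ with $M'$ gives
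\[
cN^2\le C\eta N^2+C\pi_LN^2+C\pi_LN^{5/2}.
\]
This is false for a small constant $\eta$ and large $N$. \qed

\end{document}
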